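# The Greedy Algorithm and the Worst Tour in the Metric TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that, for every instance of the Symmetric TSP with positive weights satisfying the triangle inequality, the greedy tour weighs less than an optimal tour plus half of a worst tour. So if the greedy algorithm produces a worst tour of such an instance, its approximation ratio is below 2. Over such instances on $n$ vertices in which it produces the unique worst tour, the supremum of the ratio is $2-3^{-\sqrt{n/2}+O(\log n)}$.

**Keywords:** Symmetric TSP, triangle inequality, greedy algorithm, worst tour

## 1 Introduction

An instance of the Symmetric Traveling Salesman Problem (STSP) assigns a weight $c(e)$ to each edge of the complete graph $K_n$, $n\ge3$. The task is to find a *tour* (Hamilton cycle) of least total weight. The *greedy algorithm* repeatedly takes a lightest new edge that lies in a common tour with the edges already taken. We write OPT and MAX for the least and the greatest weight of a tour, and call a tour of weight MAX *worst*. An instance is *metric* if its weights are positive and satisfy the triangle inequality.

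The papers [7, 5, 1, 6] study problems for which the greedy algorithm can return the unique worst solution. For STSP, Gutin and Yeo [6, Theorem 2.3] showed that, for even $n\ge 4$, this can happen while the ratio MAX/OPT is as large as we please and $\Omega((n-1)!/(2^nn^{1/2}))$ tours are optimal. On metric instances the greedy algorithm still fails in two ways. Its worst-case approximation ratio is $\Theta(\log n)$, by the upper bound of Frieze [4] and the lower bound of Brecklinghaus and Hougardy [2]. It can also return the unique worst tour, since adding a large constant to all weights makes any instance metric. However, that operation pushes the ratio towards 1.

We ask whether the two failures can occur together. Let $\varphi(n)$ be the supremum of MAX/OPT over the metric instances on $n$ vertices in which the greedy algorithm can produce the unique worst tour. We have not found this question in the literature, and the best earlier bound we know is $\varphi(n)=O(\log n)$, from [4].

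We show, in Theorem 2.3, that a greedy tour $T$ of any metric instance satisfies
$$c(T)<\mathrm{OPT}+\tfrac12\mathrm{MAX}.$$
Hence a greedy tour that is worst weighs less than $2\,\mathrm{OPT}$. Theorems 2.4 and 2.5 show that 2 is the right constant, and they determine the gap up to a polynomial factor:
$$\Omega\bigl(n^{-3}\,3^{-\sqrt{n/2}}\bigr)\le 2-\varphi(n)\le O\bigl(n^{1/2}\,3^{-\sqrt{n/2}}\bigr).$$
The ratio can approach 2 even with far more optimal tours than in [6]. Thus, for large $n$, Theorem 2.3 of [6] holds for metric instances with a constant ratio $f$ if and only if $f<2$.

Bounds involving both OPT and MAX are the subject of differential approximation [8, 10]. For example, every 2-optimal tour weighs at most $(\mathrm{OPT}+\mathrm{MAX})/2$ [10]. No such convex combination with a positive coefficient on OPT can bound the greedy tour, because that tour may be worst. Our proofs use two older ideas. Comparing an edge of an optimal tour with the greedy edge that blocks it is standard, see, e.g., [3]. Joining cycles by an averaged triangle inequality, as in Lemma 2.2, is in the spirit of [9].

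From now on all instances are metric, and $c(vv)=0$. The greedy algorithm, breaking ties arbitrarily, chooses the edges $e_1,\dots,e_n$ of $T$ in this order. Their weights satisfy $w_1\le\dots\le w_n$, and $w_1$ is the least weight in $K_n$. For $0\le k\le n-1$, let $F_k$ be the spanning subgraph with edges $e_1,\dots,e_k$. Its components are paths, possibly single vertices, which we call *fragments*. The greedy rule says:

(G) If $a$ and $b$ are ends of different fragments of $F_{k-1}$, then $c(ab)\ge w_k$.

A vertex $v$ is *saturated* when its second edge is chosen, and $t(v)$ is the weight of that edge. We number the vertices $v_1,\dots,v_n$ in order of saturation, so that $e_n=v_{n-1}v_n$. Two vertices saturated by the same edge may be numbered in either order. The words *earlier* and *later*, applied to vertices, refer to this numbering.

An edge $uv$ of $K_n$ is *closing* if $u$ and $v$ are the two ends of a fragment of some $F_k$. We denote this fragment by $P_{uv}$. In particular, $e_n$ is closing. Any two fragments, even of different graphs $F_k$, are disjoint or nested.

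## 2 Results

**Lemma 2.1** *Let $u$ be earlier than $v$.*

*(a) If $uv$ is not closing, then $c(uv)\ge t(u)$.*

*(b) If $uv$ is closing, then $c(uv)\ge c(e)$ for every edge $e$ of $P_{uv}$.*

*(c) If $uv$ is closing, then $P_{uv}$ is the fragment containing $u$ just before $u$ is saturated. Consequently the closing edges form a forest.*

**Proof:** For (a), apply (G) just before $u$ is saturated. For (b), apply (G) just before the last edge of $P_{uv}$ is chosen. For (c), note that $P_{uv}$ remains a fragment until one of its ends is saturated. So each vertex has at most one closing edge to a later vertex, which rules out a cycle. □

**Lemma 2.2** *Let $M$ be a multigraph on the vertices of $K_n$, with loops allowed, whose components are $p$ paths and $q$ cycles. If $q<p$, then $c(M)+w_1\le\mathrm{MAX}$.*

**Proof:** If $q=0$, join the paths into a tour. This adds at least one edge.

If $q\ge1$, join paths end to end until $q$ paths remain, again adding at least one edge. Delete an edge $a_ib_i$ from the $i$th cycle, and arrange the opened cycles in a fixed circular order. Put the $q$ paths into the $q$ gaps, in uniformly random order and directions, to obtain a tour. Each $a_i$ and each $b_i$ is joined to a uniformly random one of the $2q$ path ends. Since $c(a_ix)+c(xb_i)\ge c(a_ib_i)$ for every $x$, the expected weight of the new edges is at least the weight of the deleted ones. □

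**Theorem 2.3** *Every greedy tour $T$ of a metric instance satisfies*
$$2c(T)+w_1\le 2\,\mathrm{OPT}+\mathrm{MAX}.$$

**Proof:** Let $H$ be an optimal tour. We cut two copies of $T$ into pieces and use $H$ to assemble the pieces into a heavy tour.

Colour the *incidences* $(e,x)$, where $e\in H$ and $x\in e$, red and blue, subject to two rules. The two incidences at a vertex get different colours, and the two incidences of a closing edge get the same colour. This is possible because the closing edges of $H$ form disjoint paths, by Lemma 2.1(c).

Let $N$ be the set of non-closing edges of $H$. If $e=uv\in N$ and $u$ is the earlier vertex, call $(e,u)$ *idle*. For each colour, cut $T$ at every vertex whose incidence of that colour is not idle. The resulting paths are the *arcs* of that colour. No incidence at $v_{n-1}$ or $v_n$ is idle. So $e_n$ is an arc of each colour, and all other arcs lie in the path $F_{n-1}$. There are $2n-|N|$ arcs in all.

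Let $m(A)$ be the weight of the first-chosen edge of an arc $A$. Charge every other edge of $A$ to its endpoint nearer to that first edge. Each interior vertex $x$ of $A$ is charged at most $t(x)$. By Lemma 2.1(a),
$$2c(T)\le\sum_A m(A)+c(N).$$

Let $uv$ be a closing edge of $H$. Then $P_{uv}$ is a union of arcs of the colour of $uv$. *Discard* the first and the last of these arcs. Put $uv$ in the set $S$ if the two arcs coincide, and in the set $L$ otherwise.

No arc is discarded for two different edges. Indeed, two closing edges of the same colour have no common vertex. If their fragments meet, they are nested, and the inner one contains neither end of the outer one. Hence the set $\mathcal A$ of remaining arcs has $2n-|N|-|S|-2|L|=n-|L|$ members. By Lemma 2.1(b),
$$2c(T)\le\sum_{A\in\mathcal A}m(A)+c(N)+c(S)+2c(L).\tag{1}$$

Call the two ends of each arc of $\mathcal A$ its *tips*. A tip at a vertex $x$ is *owned* by the edge $e\in H$ for which $(e,x)$ has the colour of the arc. An edge of $N$ owns at most two tips, both at its later vertex. An edge of $S\cup L$ owns at most one tip at each of its vertices.

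Now let each $e\in N\cup S$ *place* its tips on the two vertices of $e$, at most one on each. Tips owned by edges of $L$ stay where they are. Replace each arc of $\mathcal A$ by an edge joining the new positions of its tips. We obtain a multigraph $M$ with $n-|L|$ edges and maximum degree at most 2. So exactly $|L|$ of its components are paths.

A tip *moves down* if it goes from the later vertex of its owner to the earlier one, and *moves up* in the opposite case. Each owner moves at most one tip down, and only edges of $S$ move tips up.

**Claim A:** The edge of $M$ replacing $A$ weighs at least $m(A)$ minus the weights of the owners of those tips of $A$ that move down.

**Proof of Claim A:** If a tip of the arc $e_n$ moves up, then both its tips are owned by $e_n$, and the arc is replaced by $e_n$ itself. In all other cases, let $a,b$ be the positions of the tips of $A$ after the upward moves only. By the triangle inequality it suffices to show that $c(ab)\ge m(A)$.

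This is clear for $A=e_n$. Otherwise let $e_k$ be the first-chosen edge of $A$. The ends of $A$ are unsaturated in $F_{k-1}$. So are $a$ and $b$, since an upward move leads to a later vertex. A tip moved up by $uv\in S$ passes from one end of the discarded arc $P_{uv}$ to the other, and so it moves along $F_{n-1}$ away from $A$. Thus $e_k$ separates $a$ from $b$ in $F_{n-1}$, and (G) applies. This proves Claim A.

By (1) and Claim A, every placement satisfies
$$2c(T)\le c(M)+2c(H).\tag{2}$$

**Claim B:** Let $Z\subseteq N\cup S$. Fix the placements made by edges outside $Z$, and choose those made by $Z$ so as to minimize the number of cycles of $M$. Then the vertex set of each cycle of $M$ is a union of components of the spanning subgraph with edge set $Z$.

**Proof of Claim B:** Suppose that $uv\in Z$, that $u$ lies on a cycle of $M$, and that $v$ lies in another component. Since $u$ has degree 2, the edge $uv$ has placed a tip at $u$. Move this tip to $v$, and move the tip that $uv$ placed at $v$, if there is one, to $u$. This splices the cycle into the component of $v$ and reduces the number of cycles. This proves Claim B.

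Suppose that $L\ne\emptyset$, and take $Z=N\cup S$. The graph $H-L$ has $|L|$ components, and $M$ has $|L|\ge1$ paths. So $M$ has at most $|L|-1$ cycles. The theorem follows from (2) and Lemma 2.2.

Suppose that $L=\emptyset$. We may fix the placement made by any one edge $e^*$ and take $Z=H-e^*$. Then $M$ is a tour, by Claim B. It remains to choose $e^*$ so that (2) improves by $c(e^*)\ge w_1$.

If $S\neq\emptyset$, take $e^*\in S$ and leave its tips where they are. If $S=\emptyset$, no arc was discarded. Take an arc $A$ containing $e_1$, let $e^*$ own a tip of $A$, and move that tip down. The edge of the tour $M$ replacing $A$ weighs at least $w_1=m(A)$. In both cases the term $c(e^*)$ is not lost in Claim A, which completes the proof. □

**Theorem 2.4** *For all sufficiently large $n$, there are metric instances of each of the following kinds in which the greedy algorithm meets no ties and produces the unique worst tour $T$:*

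*(a) $c(T)/\mathrm{OPT}\ge 2-O\bigl(n^{1/2}3^{-\sqrt{n/2}}\bigr)$;*

*(b) $c(T)/\mathrm{OPT}\ge 2-1/n$, and at least $n!/n^{O(\log^2n)}$ tours are optimal.*

**Proof:** Let $k\ge1$ satisfy $2(k+1)^2\le n$. For each $j=0,\dots,k$, take two paths on $2j+1$ vertices, with labels $r(v)$ reading
$$1,\,3,\,\dots,\,3^{j-1},\,3^j,\,3^{j-1},\,\dots,\,3,\,1.$$
Call the middle vertex of each path a *summit*. These paths have $2(k+1)^2$ vertices in all. Add $s=n-2(k+1)^2$ isolated *spare* vertices with label 1.

Give each path edge $uv$ the length $|r(u)-r(v)|$. Join an auxiliary point to every vertex $v$ by an edge of length $r(v)$. Let $d$ be the resulting shortest-path metric on the $n$ vertices.

A route from $u$ to $v$ through the auxiliary point has length at least $r(u)+r(v)$. So does a route that crosses a summit from one side to the other. Hence $d(uv)=r(u)+r(v)$ unless $u$ and $v$ lie on the same half of one path, where the summit belongs to both halves. In the exceptional case the labels differ, the vertex $u$ with the smaller label is not a summit, and $d(uv)=r(v)-r(u)\ge2r(u)$.

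Name the vertices $1,\dots,n$ in order of nondecreasing label, putting the two summits last among the vertices of each label. If $a$ is not a summit, then $r(a+2)=r(a)$. Therefore
$$d(ab)\ge r(a)+r(\min\{b,a+2\})\qquad(a<b),\tag{3}$$
with equality when $b\le a+2$.

Let $T$ consist of the edges $\{1,2\}$, $\{n-1,n\}$ and $\{i,i+2\}$ for $1\le i\le n-2$. For $\delta>0$, put $c=d+\delta g$, where $g(ab)=2a+2b+1$ if $ab\in T$, and $g(ab)=2a+2b$ otherwise. Both $d$ and $g$ are metrics, and hence so is $c$.

The edge $\{1,2\}$ minimizes $d$ and uniquely minimizes $g$, so the greedy algorithm takes it first. Suppose that the algorithm has built a path on $\{1,\dots,i+1\}$ with ends $i$ and $i+1$, where $i\le n-2$. The available edges $ab$, $a<b$, have $a\ge i$ and $b\ge i+2$. Among them, $\{i,i+2\}$ minimizes $d$, by (3), and uniquely minimizes $g$. Thus the algorithm produces $T$ without ties.

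Every tour has $d$-weight at most $2\sum_vr(v)=d(T)$, and $T$ is the unique tour of greatest $g$-weight. So $T$ is the unique worst tour.

Let $H$ traverse the paths and the spare vertices one after another. Regard the spare vertices as paths with $j=0$, so that there are $p=s+2(k+1)$ paths. A path with middle label $3^j$, together with the edge of $H$ that follows it, contributes $2\cdot3^j$ to $d(H)$. It contributes $4\cdot3^j-2$ to $2\sum_v r(v)$. Hence $d(T)=2d(H)-2p$ and $d(H)\ge4\cdot3^k$. For small $\delta$ this gives
$$c(T)/\mathrm{OPT}\ge 2-p/3^k.$$

For (a), take $k=\lfloor\sqrt{n/2}\rfloor-1$, so that $p=O(\sqrt n)$.

For (b), take $k=\lceil2\log_3n\rceil$, so that $p/3^k\le1/n$ and $s=n-O(\log^2n)$. Fix an optimal tour and permute the spare vertices in it. Call an edge of the permuted tour a *conflict* if it belongs to $T$ and has a spare endpoint. The permutation preserves the $d$-weight, so a permuted tour without conflicts is optimal.

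A random permutation has at most $2s\cdot 2/(s-1)\le5$ conflicts on average. So at least half of the permutations have at most 10 conflicts. If a spare vertex $x$ lies in a conflict, all but at most 11 spare vertices can be exchanged with $x$ so as to reduce the number of conflicts. Thus half of the permutations lie within 10 transpositions of a conflict-free one, and at least $s!/(2s^{20})$ permutations are conflict-free. Each tour arises from at most $2n$ permutations, which proves (b). □

The construction starts two new paths for each power of 3, and this is why it needs about $2k^2$ vertices. We now show that every nearly extremal instance has to pay the same price.

**Theorem 2.5** *If a greedy tour $T$ of a metric instance on $n$ vertices is a worst tour, then*
$$c(T)/\mathrm{OPT}\le 2-\Omega\bigl(n^{-3}3^{-\sqrt{n/2}}\bigr).$$

**Proof:** Let $H$ be an optimal tour and put $\Delta=2c(H)-c(T)$. By Theorem 2.3, $\Delta\ge w_1>0$. Let $e_1=oo'$, and put $r(v)=c(ov)$ and $R=\max_vr(v)$. Number vertices saturated by the same edge in nondecreasing order of $r$. Write $r_i=r(v_i)$, and set $r_{n+1}=r_n$. All implicit constants below are absolute.

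Every edge $ab$ of $K_n$ satisfies $c(ab)\le r(a)+r(b)$. For edges of $T$ we also have
$$c(ab)\ge r(a)+r(b)-2\Delta.\tag{4}$$
This is clear for $e_1$. For any other edge, orient $T$ so that $o'$ follows $o$ and $b$ follows $a$. Then $c(oa)+c(o'b)\le w_1+c(ab)$. This is an identity if $ab$ is adjacent to $e_1$. Otherwise it holds because exchanging $oo',ab$ for $oa,o'b$ gives a tour. Now use $c(o'b)\ge r(b)-w_1$.

**Claim C:**

(i) If $v$ lies in a fragment of $F_k$ with at least one edge, and $b$ is an end of another fragment of $F_k$, then $r(v)\le r(b)+2\Delta$.

(ii) If $i<j$, then $r_i\le r_j+2\Delta$.

(iii) If $i\le n-2$ and $x$ is an end of the fragment formed by the step that saturates $v_i$, then $t(v_i)\ge r_i+r(x)-6\Delta$.

(iv) If $i\le n-1$, then $t(v_i)=r_i+r_{i+2}+O(\Delta)$.

**Proof of Claim C:** For (i), let $av$ be an edge of the first fragment. When it was chosen, (G) gave $c(av)\le c(ab)\le r(a)+r(b)$. Apply (4).

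For $i=n-1$, parts (ii) and (iv) follow from the numbering and (4). So let $i\le n-2$, let $e_k=v_ib$ saturate $v_i$, and let $P$ be the fragment of $F_{k-1}$ containing $v_i$. Every later vertex $v_j$ is unsaturated in $F_{k-1}$. If $v_j\notin P$, then (ii) follows from (i). If $v_j\in P$, then $c(v_ib)\le c(v_jb)$ by (G), and (ii) follows from (4).

In (iii), either $x\in P$, or $x=b$, or $x$ and $b$ are the two ends of a fragment of $F_{k-1}$. Using (i) at most twice, we get $r(x)\le r(b)+4\Delta$. Now (4) gives (iii).

The two vertices $x$ in (iii) are later than $v_i$, so one of them has index at least $i+2$. With (ii), this gives the lower bound in (iv). At least one of $v_{i+1},v_{i+2}$ is outside $P$, so (G) and (ii) give the upper bound. This proves Claim C.

Write $x\lesssim y$ if $x\le y+O(n\Delta)$, and write $x\approx y$ if $x\lesssim y\lesssim x$.

**Claim D:** Every edge $v_iv_j$ of $H$, $i<j$, satisfies
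$$r_j\approx3r_i,\qquad c(v_iv_j)\approx r_j-r_i,\qquad r_{i+2}\approx r_i.$$
Every closing edge $uv$ of $K_n$ satisfies $c(uv)\gtrsim\frac43r(v)$.

**Proof of Claim D:** Let $e=v_iv_j\in H$ with $i<j$. If $e$ is not closing, write
$$2c(e)-r_i-r_j=[c(e)-r_j+r_i]+[c(e)-r_i-r_{i+2}]+[r_{i+2}-r_i].$$
If $e$ is closing, let $a$ be the neighbour of $v_j$ in $P_{v_iv_j}$ and write
$$2c(e)-r_i-r_j=2[c(e)-r(a)-r_j]+2[r(a)]+[r_j-r_i].$$
Each bracket is at least $-O(\Delta)$, by the triangle inequality, Lemma 2.1, (4) and Claim C. The left-hand sides sum over $H$ to $2c(H)-2\sum_vr(v)\le\Delta$. Hence every bracket is $\approx0$.

This proves the first assertion for non-closing edges. For closing edges of $H$ it gives $r(a)\approx0$ and $r_j\approx r_i$. In either case $r_j\lesssim3r_i$.

For $i\le n-2$, at least two of $v_{i+1},\dots,v_n$ have an $H$-neighbour among $v_1,\dots,v_i$. For $i=n-1$, the vertex $v_n$ has one. By Claim C(ii), we get $r_{i+2}\lesssim3r_i$ for all $i\le n-1$. So $t(v)\lesssim4r(v)$ for every $v$, by Claim C(iv) and $t(v_n)=t(v_{n-1})$.

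Now (4) shows that every edge $av$ of $T$ satisfies $r(v)\lesssim3r(a)$, and hence $c(av)\gtrsim\frac43r(v)$. With Lemma 2.1(b), this proves the second assertion. It also shows that a closing edge $v_iv_j$ of $H$ has $r_j\approx0$. Then $r_i$, $r_{i+2}$ and $c(v_iv_j)$ are all $\approx0$, and the first assertion holds for this edge too. This proves Claim D.

Let $\lambda$ be a sufficiently large absolute constant, and put $\eta=\lambda n^2\Delta$ and $\rho=\lambda\eta$. Sort the values $r(v)$ and split them at every gap longer than $\lambda n\Delta$. Call the corresponding vertex sets *clusters*, and order them by their values. Two vertices whose values are $\approx$ in one of the estimates below lie in the same cluster. By Claim C(ii), the vertices of a lower cluster are earlier than those of a higher one.

The *height* $h$ of a cluster is its least value of $r$. All its values lie in $[h,h+\eta]$. The cluster is *high* if $h\ge\rho$. Note that the cluster of $o$ is not high.

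A vertex is a *peak* if both its $H$-neighbours are earlier, and a *valley* if both are later. By Claim D, an edge of $H$ with an end in a high cluster joins two different clusters. Suppose that $v_i$ lies in a high cluster and is not a peak. Then Claims C(iv) and D give
$$i\le n-2,\qquad r_{i+2}\approx r_i,\qquad t(v_i)\approx2r_i.\tag{5}$$
So the last two vertices of a high cluster, or its only vertex, are peaks.

Call two distinct vertices $p,q$ of a high cluster a *close pair* if $c(pq)\le r(p)+r(q)-\rho$. If the cluster has height $h$, then $c(pq)<2h-\rho/2$. On the other hand, Claim C shows that $t(v)\ge2h-O(\Delta)$ for all vertices $v$ of a cluster with at least two vertices. So $pq$ is closing, by Lemma 2.1(a).

**Claim E:** A high cluster contains at most one close pair.

**Proof of Claim E:** Suppose that a cluster of height $h$ contains two close pairs $\{p,q\}$ and $\{p',q'\}$. The edges of $T$ lighter than $2h-\rho/2$ form a graph $F_k$ in which no vertex of the cluster is saturated. By Lemma 2.1(b), $P_{pq}$ and $P_{p'q'}$ are distinct fragments of $F_k$.

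Let $ap$ and $a'p'$ be end edges of these fragments, where $ap$ was chosen first. Claim C(i), applied just after that choice, gives $r(a')\ge r(p)-2\Delta$. Then (4) gives $c(a'p')\ge2h-4\Delta$, contrary to $a'p'\in F_k$. This proves Claim E.

Let $u$ be a valley in a high cluster. Walk from $u$ along $H$ in both directions until a peak is reached. This gives two ascending paths $u=x_0,x_1,\dots,x_\alpha$ and $u=y_0,y_1,\dots,y_\beta$. They meet only in $u$, since otherwise they would cover $H$, whereas $o$ is earlier than $u$. Summing the edge weights from Claim D along them, we obtain, for $1\le a\le\alpha$ and $1\le b\le\beta$,
$$c(x_ay_b)\le r(x_a)+r(y_b)-2r(u)+O(\eta)\le r(x_a)+r(y_b)-\rho.\tag{6}$$

**Claim F:** If $\ell=\min\{\alpha,\beta\}$, then $\{x_\ell,y_\ell\}$ is a close pair.

**Proof of Claim F:** Suppose that $1\le a\le\ell$ and $r(x_{a-1})\approx r(y_{a-1})$, as is the case for $a=1$. Then $r(x_a)\approx r(y_a)$ by Claim D. So $\{x_a,y_a\}$ is a close pair, by (6).

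If $a<\ell$, write this pair as $\{v_i,v_j\}$ with $i<j$. The vertex $v_i$ is not a peak, so (5) holds. By Lemma 2.1(c), $v_j$ is an end of the fragment formed when $v_i$ is saturated. Claim C(ii), Claim C(iii) and (5) now give $r_j\approx r_i$. The constant in this last estimate does not depend on the one in the induction hypothesis, so errors do not accumulate. This proves Claim F.

We say that $u$ *marks* the cluster containing $x_\ell$ and $y_\ell$. This cluster is higher than that of $u$. No cluster is marked by two valleys. Indeed, by Claim E both valleys would give the same close pair. The two paths of $H$ between the vertices of this pair would then lie in high clusters, although one of them contains $o$.

For a high cluster $C$, let $\pi(C)$ be its number of peaks, minus one if $C$ is marked.

**Claim G:** Every high cluster $C$ has $\pi(C)\ge1$. If an edge of $H$ joins $C$ to the next higher cluster, then $\pi(C)\ge2$.

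**Proof of Claim G:** A marked cluster has at least two vertices, and hence at least two peaks. This gives the first assertion.

Suppose that the second assertion fails for a cluster $C$ of height $h$. Since $C$ contains a non-peak, it has at least three vertices. So $C$ is marked, and its last two vertices $p,q$ are its only peaks. The next cluster has height $3h+O(\eta)$, by Claim D. Hence $t(p),t(q)\ge4h-O(\eta)$, by Claim C(iv).

Consider the two ascending paths from the valley that marks $C$, with $\alpha\le\beta$. Then $x_\alpha\in\{p,q\}$. If $\alpha<\beta$, then $r(y_{\alpha+1})=3h+O(\eta)$, and (6) gives
$$c(x_\alpha y_{\alpha+1})\le4h-\rho+O(\eta).$$
But this edge weighs at least $4h-O(\eta)$, by Lemma 2.1(a) if it is not closing and by Claim D if it is. So $\alpha=\beta$, and $\{p,q\}$ is a close pair.

Let $v_i$ be the third last vertex of $C$. It is not a peak, so (5) holds. Both ends of the fragment formed when $v_i$ is saturated are later than $v_i$. By Claim C(iii) their values are $\lesssim r_i$, so they lie in $C$. They are therefore $p$ and $q$. Lemma 2.1(b) gives $c(pq)\ge t(v_i)\ge2h-O(\Delta)$, contrary to closeness. This proves Claim G.

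We can now count the edges of $H$. Let $X_0$ be the highest cluster. Obtain $X_{j+1}$ from $X_j$ by adding the lowest cluster that contains an $H$-neighbour of $X_j$, together with all clusters above it. Put $h_j=\min_{v\in X_j}r(v)$. Then $h_0\ge R-\eta$, and Claim D gives $h_{j+1}\ge h_j/3-2\eta$. Hence $h_j\ge R3^{-j}-3\eta$.

Suppose that $R3^{-k}\ge2\rho$. Then $X_0,\dots,X_k$ consist of high clusters. For $j<k$, the lowest cluster of $X_j$ contains a peak, whose $H$-neighbours lie in $X_{j+1}\setminus X_j$. So this difference is either a union of at least two clusters, or a single cluster joined by $H$ to the next higher one. By Claim G, the values of $\pi$ on the clusters of $X_j$ sum to at least $2j+1$, for every $j\le k$.

Each $X_j$ is a final segment of the numbering. So the number of edges of $H$ leaving it is twice the difference between its numbers of peaks and valleys. Its valleys mark distinct clusters of $X_j$, and therefore at least $2(2j+1)$ edges leave $X_j$. These edges have both ends in $X_{j+1}$, so no edge is counted for two values of $j$. Thus
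$$n\ge\sum_{j=0}^k2(2j+1)=2(k+1)^2.$$

This inequality fails for $k=\lfloor\sqrt{n/2}\rfloor$. Consequently $R3^{-\sqrt{n/2}}<2\rho=2\lambda^2n^2\Delta$. Since $c(H)\le2nR$, we conclude that
$$2-\frac{c(T)}{c(H)}=\frac{\Delta}{c(H)}>\frac{3^{-\sqrt{n/2}}}{4\lambda^2n^3}.\qquad\square$$

Theorems 2.4(a) and 2.5 together give the answer to our question.

**Corollary 2.6** $\varphi(n)=2-3^{-\sqrt{n/2}+O(\log n)}$.

## References

[1] J. Bang-Jensen, G. Gutin and A. Yeo, When the greedy algorithm fails. *Discrete Optimization* **1** (2004), 121–127.

[2] J. Brecklinghaus and S. Hougardy, The approximation ratio of the greedy algorithm for the metric traveling salesman problem. *Oper. Res. Lett.* **43** (2015), 259–261.

[3] M.L. Fisher, G.L. Nemhauser and L.A. Wolsey, An analysis of approximations for finding a maximum weight Hamiltonian circuit. *Operations Research* **27** (1979), 799–809.

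[4] A.M. Frieze, Worst-case analysis of algorithms for travelling salesman problems. *Operations Research Verfahren* **32** (1979), 93–112.

[5] G. Gutin and A. Yeo, Anti-matroids. *Oper. Res. Lett.* **30** (2002), 97–99.

[6] G. Gutin and A. Yeo, The greedy algorithm for the Symmetric TSP. *Algorithmic Operations Research* **2** (2007), 33–36.

[7] G. Gutin, A. Yeo and A. Zverovich, Traveling salesman should not be greedy: domination analysis of greedy-type heuristics for the TSP. *Discrete Applied Mathematics* **117** (2002), 81–86.

[8] R. Hassin and S. Khuller, z-Approximations. *J. Algorithms* **41** (2001), 429–442.

[9] A.V. Kostochka and A.I. Serdyukov, Polynomial algorithms with the estimates 3/4 and 5/6 for the traveling salesman problem of the maximum (in Russian). *Upravlyaemye Sistemy* **26** (1985), 55–59.

[10] J. Monnot, V.Th. Paschos and S. Toulouse, Approximation algorithms for the traveling salesman problem. *Math. Methods Oper. Res.* **56** (2003), 387–405.
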